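\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\hS}{\hat{\boldsymbol\Sigma}}\newcommand{\hG}{\hat{\boldsymbol\Gamma}}
\newcommand{\hxi}{\hat{\boldsymbol\xi}}
\newcommand{\E}{\mathbb E}\newcommand{\Pb}{\mathbb P}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
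\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\He}{He}\DeclareMathOperator{\clip}{clip}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]

\begin{document}

\title{Minimax Eigenvector Rates for Pairwise Covariance Estimators in Elliptical Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robust covariance estimators are pairwise: entry $(j,k)$ is computed from variables $j$ and $k$ alone. We determine what this costs in an elliptical model with a fixed number of pervasive factors, $r\ge4$ bounded moments, sample size $n$ and dimension $n\le p\le\exp(n^{1/r})$. The leading eigenvectors are judged by their worst-case mean squared error along a fixed direction orthogonal to the loadings. Multivariate Kendall's tau has the optimal error $1/(np)$. Among all pairwise estimators that attain the max norm rate $\sqrt{\log p/n}$ with probability $1-p^{-2}$, the best error is of exact order $1/\{n(\log\log p)^2\}$ if $r=4$, and $1/(np)+n^{-1}(n\log p)^{1-r/4}$ if $r>4$. Thus almost a full factor $p$ is lost under fourth moments, and for $p\asymp n^d$ the loss disappears if and only if $r\ge4d+4$. We also show by a Gaussian example that the basis-free eigenvector bound of Fan, Liu and Wang for multivariate Kendall's tau is false for marginal Kendall's tau.
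\end{abstract}

\section{Introduction}

This paper asks how well the factors of a heavy-tailed panel can be extracted from a covariance matrix that is estimated one entry at a time. We observe independent vectors
\begin{equation}\label{model}
\by_i=\bB\mathbf f_i+\mathbf u_i\in\mathbb R^p,\qquad i=1,\dots,n,
\end{equation}
from an elliptical distribution with covariance matrix $\bSigma=\bB\bB'+\bSigma_u$. The $m$ factors are latent and pervasive, so $\bSigma$ has $m$ eigenvalues of order $p$ and the others are bounded. We write $\bGamma$ for the $p\times m$ matrix of its leading eigenvectors.

The POET method of \citet{FLM} estimates $\bSigma$ by keeping the leading principal components and thresholding the remainder. \citet{FLW} extended it to elliptical data. They showed that it can be started from any estimators of $\bSigma$, of its leading eigenvalues and of $\bGamma$ that meet three entrywise conditions. The first and third of these are
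\begin{equation}\label{interface}
\|\hS-\bSigma\|_{\max}=O_P\big(\sqrt{\log p/n}\big),\qquad
\|\hG-\bGamma\|_{\max}=O_P\big(\sqrt{\log p/(np)}\big).
\end{equation}
They used marginal Kendall's tau for $\hS$. Its eigenvectors were difficult to analyze, so they took $\hG$ from a second statistic, multivariate Kendall's tau; see also \citet{HL}.

Later work makes the second statistic look dispensable. By the perturbation bound of \citet{FWZ18}, the first condition in \eqref{interface} implies the other when the spikes are separated. Entrywise Huber and median-of-means estimators meet the first condition under fourth moments alone \citep{ABFL,FWZ19,Ke}. Like marginal Kendall's tau, these estimators are \emph{pairwise}: each entry uses only the two variables that index it. Such estimators are known to lack affine equivariance and positive definiteness \citep{MZ}. We are not aware of a lower bound on the rates attainable by the class as a whole.

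\subsection{Background on basis-free eigenvector bounds}

Theorem 4.1(ii) of \citet{FLW} says more than \eqref{interface}. It bounds the component of $\hG$ orthogonal to $\bGamma$ entrywise in \emph{every} fixed orthonormal basis. Call a unit vector $\ba$ \emph{neutral} if $\bB'\ba=\mathbf 0$. Such a vector has $\|\bGamma'\ba\|=O(1/p)$, so for $p\ge n$ their theorem gives
\begin{equation}\label{free}
\|\hG'\ba\|=O_P\big(\sqrt{\log p/(np)}\big)\quad\text{for each deterministic neutral }\ba .
\end{equation}
From \eqref{interface} one can deduce only $O_P(\sqrt{\log p/n})$. The additional factor $p^{-1/2}$ expresses that the errors in different coordinates cancel. It matters whenever estimated loadings are used to remove factor risk, because the risk left behind is of order $p\|\hG'\ba\|^2$. For sample covariance matrices of light-tailed data, linear functionals of eigenvectors are studied by \citet{BKYY} and \citet{KLN}. Our question is how far \eqref{free} extends to robust pairwise estimators.

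\subsection{Major contributions of this paper}

Assume $r\ge4$ bounded moments and $n\le p\le\exp(n^{1/r})$. Call $\hS$ a \emph{pilot} if its max norm error is at most a given large constant times $\sqrt{\log p/n}$ with probability $1-p^{-2}$, throughout the model. Let $\hG$ hold its leading eigenvectors. Theorems \ref{lower} and \ref{upper} show that
\begin{equation}\label{main}
\inf_{\text{pairwise pilots}}\ \sup_{\text{models, neutral }\ba}\E\|\hG'\ba\|^2\asymp\frac1{np}+\frac1{nL_r},
\end{equation}
where
\[
L_4=(\log\log p)^2,\qquad L_r=(n\log p)^{r/4-1}\quad(r>4).
\]
Without the pairwise restriction the rate is $1/(np)$. The lower bound allows an arbitrary measurable rule for each pair of variables. It assumes no smoothness, equivariance or asymptotic linearity, and it uses only diagonal matrices $\bSigma_u$.

Under the fourth moment assumption of \citet{FLW}, every pairwise pilot therefore loses a factor of order $p/(\log\log p)^2$ against multivariate Kendall's tau. For $p\asymp n^d$ with $d\ge1$, a pairwise pilot can be rate optimal exactly when $r\ge4d+4$.

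These statements concern worst-case mean squared error. For marginal Kendall's tau we also obtain a limit in distribution. In an explicit Gaussian one-factor model, $\sqrt n\,\hG'\ba$ has a nondegenerate normal limit (Theorem \ref{kendall}), so \eqref{free} is false for that estimator.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A prime denotes the transpose of a matrix or the derivative of a scalar function. The $j$th largest eigenvalue is $\lambda_j(\cdot)$, and $\bP$ is the orthogonal projection onto the column space of $\bB$. The observations on variable $j$ form the vector $\bY_j=(y_{1j},\dots,y_{nj})'$. The Hermite polynomials are defined by $e^{tg-t^2/2}=\sum_l\He_l(g)t^l/l!$. Positive constants $c,C$ may change between lines. They depend only on the quantities $m,r,C_0,C_1$ introduced in Section \ref{sec2}, and $n$ is assumed large in terms of these.

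\subsection{Paper organization}
Section \ref{sec2} sets up the problem and states the lower bounds. Section \ref{sec3} constructs pairwise pilots that attain \eqref{main}. Section \ref{sec4} treats marginal Kendall's tau, and Section \ref{sec5} discusses the scope of the results. All proofs are in the appendices.

\section{A lower bound for pairwise pilots}\label{sec2}

\subsection{Elliptical factor models}

Fix an integer $m\ge1$ and real numbers $r\ge4$, $C_0\ge300m$ and $C_1\ge1$. Throughout the paper,
\begin{equation}\label{regime}
n\le p\le\exp(n^{1/r}),\qquad \delta=C_1\sqrt{\log p/n}.
\end{equation}

\begin{assum}[Pervasive elliptical model]\label{ass}
The observations are independent copies of $\zeta\bSigma^{1/2}\mathbf U$, where $\mathbf U$ is uniform on the unit sphere and $\zeta>0$ is independent of $\mathbf U$, with $\E\zeta^2=p$ and $\E(\zeta^2/p)^{r/2}\le C_0$. Moreover $\bSigma=\bB\bB'+\bSigma_u$, where $\bB$ is $p\times m$, $\|\bB\|_{\max}\le C_0$, $\lambda_m(\bB'\bB)\ge p/C_0$, and the eigenvalues of $\bSigma_u$ lie in $[C_0^{-1},C_0]$.
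\end{assum}

Let $\cP_r$ be the set of these models. The condition on $\zeta$ amounts to bounded $r$th moments of the coordinates. For an estimator $\hG$ with $m$ orthonormal columns, define
\[
\cR(\hG)=\sup_{\cP_r}\ \sup_{\|\ba\|=1,\ \bB'\ba=\mathbf 0}\E\|\hG'\ba\|^2 .
\]
For a symmetric matrix estimator $\hS$, we let $\hG$ consist of eigenvectors for its $m$ largest eigenvalues and put $\cR(\hS)=\cR(\hG)$.

We call $\hS=(\hat\sigma_{jk})$ a \emph{pilot} if
\begin{equation}\label{pilot}
\sup_{\cP_r}\Pb\big(\|\hS-\bSigma\|_{\max}>\delta\big)\le p^{-2}.
\end{equation}
We call it \emph{pairwise} if $\hat\sigma_{jk}=T_{jk}(\bY_j,\bY_k)$ for $j\ne k$, with measurable functions satisfying $T_{jk}(\bx,\tilde\bx)=T_{kj}(\tilde\bx,\bx)$. The functions may depend on $n$, $p$ and the constants of the class. The diagonal entries may use all the data.

\subsection{The unrestricted benchmark}

Consider multivariate Kendall's tau, the sample covariance matrix, and a norm-truncated version of the latter of the kind studied by \citet{Ke}:
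\begin{gather*}
\hat\bK=\binom n2^{-1}\sum_{i<l}\frac{(\by_i-\by_l)(\by_i-\by_l)'}{\|\by_i-\by_l\|^2},\qquad
\bS=\frac1n\sum_i\by_i\by_i',\\
\tilde\bS=\frac1n\sum_i\by_i\by_i'\min\Big\{1,\frac{p\sqrt{n/\log p}}{\|\by_i\|^2}\Big\}.
\end{gather*}

\begin{prop}\label{bench}
Under \eqref{regime}, every estimator satisfies $\cR(\hG)\ge c/(np)$. Each of $\cR(\hat\bK)$, $\cR(\bS)$ and $\cR(\tilde\bS)$ is at most $C/(np)$. If $C_1$ is large enough, $\tilde\bS$ is a pilot.
\end{prop}

The bound for $\hat\bK$ is a mean square form of \eqref{free}, and the proposition serves only as a point of comparison. It shows that the rate $1/(np)$ is attained by a pairwise estimator, namely $\bS$, and by a pilot, namely $\tilde\bS$. The difficulty lies in having both properties at once.

\subsection{Pairwise estimators}

\begin{thm}\label{lower}
Under \eqref{regime}, every pairwise pilot satisfies
\[
\cR(\hS)\ge c\Big(\frac1{np}+\frac1{nL_r}\Big).
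\]
If $r=4$, there are also a model in $\cP_4$ with diagonal $\bSigma_u$ and a neutral $\ba$ for which
\begin{equation}\label{prob}
\Pb\Big(\|\hG'\ba\|\ge\frac c{\sqrt n\,\log\log p}\Big)\ge\frac c{\log p\,(\log\log p)^2}.
\end{equation}
\end{thm}

The proof starts from the classical fact that two variables do not identify a factor \citep{AR}. For unit variances, the loadings $(\beta t,\beta/t)$ produce the same bivariate law for all admissible $t$. Accurate eigenvectors require the conditional mean of an entry, given the factor and the radii, to be nearly the same for all these $t$. We combine this invariance with the heat equation. It follows that the mean response of the entry to one observation is nearly affine in that observation's squared radius $w$.

A pilot cannot respond in this way. When $r=4$, accuracy forces an average slope of order $1/n$ for $w$ up to about $\sqrt{n/\log p}$. On the other hand, \eqref{pilot} limits the total response to order $\delta$, so the slope must have dropped when $w$ reaches about $\sqrt{n\log p}$. The number of dyadic scales between these two values is of order $\log\log p$, which explains $L_4$.

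Eigenvectors do not depend on the scale of $\hS$, so one may try to escape by estimating only the shape of $\bSigma$. Call $\hS$ a \emph{shape pilot} if \eqref{pilot} holds with $\kappa\bSigma$ in place of $\bSigma$, where $\kappa\in[C_0^{-1},C_0]$ may depend on the law of $\zeta$. For $r=4$ this gains at most logarithmic factors.

\begin{thm}\label{shape}
Under \eqref{regime} with $r=4$, every pairwise shape pilot satisfies $\cR(\hS)\ge c/(n\log^2n)$.
\end{thm}

\subsection{A consequence for portfolio allocation}

Suppose an investor holds the return forecast $\bSigma\ba$ with $\ba$ neutral. The mean-variance portfolio is then $\ba$, whose variance is at most $C_0$. To isolate the role of the eigenvectors, give the investor the true $\bSigma_u$ and the true leading eigenvalues $\bLambda$. The plug-in portfolio and its error variance are
\[
\hat\ba=(\hG\bLambda\hG'+\bSigma_u)^{-1}\bSigma\ba,\qquad
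\mathcal L=(\hat\ba-\ba)'\bSigma(\hat\ba-\ba).
\]

\begin{cor}\label{port}
Assume \eqref{regime} with $r=4$. If $\hG$ comes from $\hat\bK$, then $\E\mathcal L\le C/n$ for all models and all neutral $\ba$. If $\hG$ comes from a pairwise pilot, then $\E\mathcal L\ge cp/\{n(\log\log p)^2\}$ for some model and some neutral $\ba$.
\end{cor}

\section{Optimal pairwise pilots}\label{sec3}

We attain the lower bound by staying close to the sample covariance $\bS=(s_{jk})$ and moving towards a robust estimate when the two disagree.

\subsection{Robust estimation of the entries}

We need an estimator with Gaussian deviations at all confidence levels, and we use the interval construction of \citet{DLLO}. Let $v$ be a constant with $\E y_{1j}^2y_{1k}^2\le v^2$ on $\cP_r$. For each integer $1\le l\le n/8$, compute the median of $8l$ block means of the products $y_{ij}y_{ik}$. Let $I_l$ be the closed interval with this center and radius $8v\sqrt{l/n}$. By the inequalities of Chebyshev and Hoeffding, $I_l$ misses $\sigma_{jk}$ with probability at most $e^{-l}$.

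Take the smallest $l$ for which $\bigcap_{l\le l_1\le n/8}I_{l_1}$ is nonempty, and let $\hat\sigma^R_{jk}$ be the midpoint of this set, projected onto $[-v,v]$. For every $l\le n/8$ the error is at most $16v\sqrt{l/n}$ with probability at least $1-2e^{-l}$, and it never exceeds $2v$. Hence
\begin{equation}\label{subg}
\Pb\big(\sqrt n\,|\hat\sigma^R_{jk}-\sigma_{jk}|>x\big)\le Ce^{-cx^2},\qquad x>0,
\end{equation}
with constants that do not depend on $C_1$.

\subsection{Interpolation with the sample covariance}

Put $d_{jk}=s_{jk}-\hat\sigma_{jk}^R$ and define $\hS^*$ by
\[
\hat\sigma^*_{jk}=\hat\sigma^R_{jk}+d_{jk}\,\omega(\sqrt n\,|d_{jk}|),\qquad
\omega(x)=\begin{cases}\Big(1-\dfrac{2\log(x\vee1)}{\log\log p}\Big)_+,&r=4,\\[2mm]
\mathbf 1\{x\le\sqrt n\,\delta/2\},&r>4.\end{cases}
\]
For $r=4$, the weight $\omega$ spreads the transition evenly over the available logarithmic scales.

\begin{thm}\label{upper}
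Assume \eqref{regime}, with $C_1$ large enough in terms of $m,r,C_0$. Then $\hS^*$ is a pairwise pilot and $\cR(\hS^*)\le C\{1/(np)+1/(nL_r)\}$.
\end{thm}

Theorems \ref{lower} and \ref{upper} together establish \eqref{main}.

\section{Marginal Kendall's tau estimator}\label{sec4}

The hard distributions in Theorem \ref{lower} have heavy tails and depend on $n$. For the marginal estimator $\hS_1$ of \citet{FLW}, Gaussian data suffice. Its entries are $\hat\sigma_j\hat\sigma_k\sin(\pi\hat\tau_{jk}/2)$, where $\hat\tau_{jk}$ is Kendall's coefficient. We take $\hat\sigma_j^2$ to be either the sample variance or their Huber-type estimator with a deterministic truncation level of order $\sqrt{n/\log p}$.

\begin{thm}\label{kendall}
Let $p$ be even, $n\le p\le\exp(n^{1/4})$, and $\by_i\sim N(\mathbf 0,\bb\bb'+\diag(1-b_j^2))$, where $b_j=1/\sqrt2$ for $j\le p/2$ and $b_j=1/2$ otherwise. Let $\ba$ be the neutral vector with $a_j=\sqrt{2/(3p)}$ for $j\le p/2$ and $a_j=-2/\sqrt{3p}$ otherwise. Let $\hxi$ be the leading eigenvector of $\hS_1$, with $\bb'\hxi\ge0$. Then, as $n\to\infty$,
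\[
\sqrt n\,\ba'\hxi\ \to\ N(0,v_0)\quad\text{in distribution},
\]
for a numerical constant $v_0>0$.
\end{thm}

The error along $\ba$ thus exceeds the bound \eqref{free} by a factor $\sqrt{p/\log p}$. Given the factor, the ranks carry an error that is a nonlinear function of the loadings. It is shared by all variables with the same loading, so increasing $p$ does not average it out.

\section{Discussions}\label{sec5}

The conditions \eqref{interface} do not distinguish marginal from multivariate Kendall's tau, whereas the basis-free bound \eqref{free} does. Under fourth moments, no choice of pairwise rule closes the resulting gap in mean square while keeping the guarantee \eqref{pilot}. Sharing one number per observation, the norm $\|\by_i\|$, is already enough to close it, as $\tilde\bS$ shows.

The results have three limitations. First, for a general pairwise pilot the probability in \eqref{prob} tends to zero, although only logarithmically in $p$. We refute the $O_P$ statement \eqref{free} only for marginal Kendall's tau. Second, the bounds concern the eigenvectors of the pairwise matrix itself. They do not cover further processing that pools information across entries, such as a max norm projection onto the positive semi-definite cone. Third, for shape pilots we know the rate only between $1/(n\log^2n)$ and $1/\{n(\log\log p)^2\}$.

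\appendix

\section{Proofs in Section 2}

Write $\by_i=\sqrt{\varrho_i}\,\bz_i$ with $\varrho_i=\zeta_i^2/p$ and $\bz_i=\sqrt p\,\bSigma^{1/2}\mathbf U_i$. Then $\|\bz_i\|^2\ge p/C_0$. By Jensen's inequality, the absolute moments of $\bx'\bz_i$ of order at least two are bounded by those of $N(0,\bx'\bSigma\bx)$. For neutral $\ba$ we have $\|\bSigma\ba\|\le C_0$, and therefore
\begin{equation}\label{Sa}
\E\|\bS\ba\|^2\le\|\bSigma\ba\|^2+n^{-1}\sum_j\E\{y_{1j}^2(\ba'\by_1)^2\}\le Cp/n .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{bench}]
\emph{The matrices $\tilde\bS$ and $\bS$.} Put $W=\sqrt{n/\log p}$. The bias of an entry of $\tilde\bS$ is at most $\E|y_{1j}y_{1k}|\,\|\by_1\|^2/(pW)\le C/W$. Each summand is bounded by $|z_{ij}z_{ik}|\min(\varrho_i,C_0W)$, whose $l$th moment is at most $l!\,C^lW^{l-2}$ for $l\ge2$. Bernstein's inequality and a union bound give \eqref{pilot} for large $C_1$. By Lemma \ref{pert}, $\lambda_m(\bS)\ge\lambda_m(\tilde\bS)\ge cp$ with probability at least $1-p^{-2}$.

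By sign symmetry, $\E\tilde\bS$ is diagonal in an eigenbasis of $\bSigma$, and $\mathbf 0\preceq\E\tilde\bS\preceq\bSigma$. Hence \eqref{Sa} also holds for $\tilde\bS$. Both risk bounds now follow from \eqref{basic}.

\emph{The matrix $\hat\bK$.} The direction of $\by_1-\by_2$ is distributed as that of a $N(\mathbf 0,\bSigma)$ vector. Thus $\bK=\E\hat\bK$ is diagonal in an eigenbasis of $\bSigma$, with entries $\theta_j=\E(\lambda_jg_j^2/\sum_k\lambda_kg_k^2)$, where $\lambda_j=\lambda_j(\bSigma)$ and the $g_k$ are independent standard normals. The Cauchy--Schwarz inequality gives
\[
\frac{\lambda_j(\E|g_1|)^2}{\tr\bSigma}\le\theta_j\le C_0\lambda_j\{3\E(\chi_p^2)^{-2}\}^{1/2},
\]
so $\theta_j\asymp\lambda_j/p$. Hence $\|\bK\ba\|\le C/p$. The variance bound for U-statistics yields
\[
\E\|\hat\bK\ba\|^2\le\|\bK\ba\|^2+2\ba'\bK\ba/n\le C/(np).
\]
Hoeffding's inequality for the entries of $\bGamma'\hat\bK\bGamma$ shows that $\lambda_m(\hat\bK)\ge c$ with probability at least $1-Ce^{-cn}$. Now apply \eqref{basic}.

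\emph{The lower bound.} Take Gaussian data with $\bSigma_u=\bI$. Let the columns of $\bB_0$ be the indicators of $m$ disjoint sets of size $\lfloor p/m\rfloor$. Let $\bv$ be the normalized first column and let $\ba_0$ be neutral. Obtain $\bB_1$ by rotating the first column towards $\ba_0$ through the angle $\vartheta=(np)^{-1/2}$. Then $\ba_1=\ba_0\cos\vartheta-\bv\sin\vartheta$ is neutral for $\bB_1$. Even with the factors revealed, the Kullback--Leibler divergence of the two samples is at most $np\vartheta^2/2$. Their total variation distance is thus at most $1/2$.

Summing over an orthonormal basis of neutral vectors gives $\E_0(1-\|\hG'\bv\|^2)\le p\cR(\hG)$. The inequalities $\|\hG'\bv\|\ge1/2$, $\|\hG'\ba_0\|<\frac14\sin\vartheta$ and $\|\hG'\ba_1\|<\frac14\sin\vartheta$ cannot all hold. By Markov's inequality,
\[
1\le\tfrac43p\,\cR(\hG)+32\,\cR(\hG)/\sin^2\vartheta+\tfrac12 ,
\]
which proves the claim.
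\end{proof}

We next describe the models used for Theorems \ref{lower} and \ref{shape}. Let $\hS$ be a pairwise shape pilot; a pilot is the case $\kappa=1$. Let $\mu$ be a compactly supported law on $[1,\infty)$ whose mean $\bar w$ satisfies
\begin{equation}\label{mu}
\bar w\le2,\qquad\int(w/\bar w)^{r/2}\mu(dw)\le3 .
\end{equation}
Put $p_1=\lfloor p/m\rfloor$ and $\mathcal B=\{\frac1{12},\frac18,\frac14,\frac12,\frac34\}$. For $j\le p_1$ and $b_j\in\mathcal B$, let
\begin{equation}\label{hard}
y_{ij}=\sqrt{w_i}\,\big\{b_jg_i+(1-b_j^2)^{1/2}\varepsilon_{ij}\big\},
\end{equation}
where $w_i\sim\mu$ and $g_i,\varepsilon_{ij}\sim N(0,1)$ are all independent. If $m>1$, split the other variables into $m-1$ groups of size at least $p_1$. Generate them in the same way, with the same $w_i$, loading $1/2$ and an independent factor for each group. These models belong to $\cP_r$. They have diagonal $\bSigma_u$, and $\zeta^2$ is distributed as $(w_1/\bar w)\chi^2_p$, so $\kappa$ does not depend on the loadings. Define
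\[
\cE=\{\|\hS-\kappa\bSigma\|_{\max}\le\delta\},\qquad R=\sup\E\big(\|\hG'\ba\|^2\mathbf 1_{\cE}\big),
\]
where the supremum is over all models of this form and all neutral $\ba$. Then $R\le\cR(\hS)$.

Fix a number $w_*$ with $|\kappa\bar w-w_*|\le40\delta$. Let $\clip$ be the projection onto $[-200\delta,200\delta]$, and set
\[
H_\rho(\bx,\tilde\bx)=\frac1{p_1(p_1-1)}\sum_{j\ne k\le p_1}\clip\big\{T_{jk}(\bx,\tilde\bx)/\rho-w_*\big\}.
\]
This function is symmetric in its two arguments. Let $F=(w_i,g_i)_{i\le n}$. For two variables $\bY,\tilde\bY$ generated by \eqref{hard} with loadings $\beta,\gamma\in\mathcal B$, put
\[
\psi(\beta,\gamma)=\E\{H_{\beta\gamma}(\bY,\tilde\bY)\mid F\}=\psi(\gamma,\beta).
\]
Conditional expectations are always computed by integrating out the other independent variables, so they are defined for all $w_i>0$.

In the rest of this appendix $\rho=1/16$, and $H=H_\rho(\bY,\tilde\bY)$ for loadings with $\beta\gamma=\rho$. The joint law of $H$ and $(w_i)_{i\le n}$ is the same for all such loadings. Define
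\begin{gather*}
h(w)=\frac1n\sum_i\E(H\mid w_i=w),\qquad
\Phi_t=\psi\Big(\frac t4,\frac1{4t}\Big)-\psi\Big(\frac14,\frac14\Big)\quad(t=2,3),\\
V(\epsilon)=\sum_{t=2,3}\E(|\Phi_t|-\epsilon)_+^2 .
\end{gather*}
The function $h$ is smooth on $(0,\infty)$ and $|h|\le200\delta$. The first lemma below shows that accurate eigenvectors make $\Phi_t$ small. The second shows that $h$ is then nearly affine.

\begin{lem}\label{reduce}
We have $|\E H-(\kappa\bar w-w_*)|\le17\delta$. For a sufficiently large constant $C_2$,
\[
V(C_2\delta^2)\le C(R+\delta^2p^{-2}),\qquad\text{and hence}\qquad V(0)\le C(R+\delta^4).
\]
\end{lem}

\begin{lem}\label{rigid}
For each $\epsilon\ge0$ there is a function $A\ge0$ with $\int A^2d\mu\le V(\epsilon)/n$ such that, for every Lipschitz function $k$ with compact support in $(0,\infty)$,
\[
\Big|\int k'(w)h'(w)\,dw\Big|\le C\int\Big(\frac{|k'(w)|}w+\frac{|k(w)|}{w^2}\Big)\{A(w)+\epsilon\}\,dw .
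\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Set
\[
W_0=(80\delta)^{-2/(r-2)},\qquad W_1=1+32000\,n\delta,\qquad
D=\int_1^{W_1}\frac{w^{r/4}}{w\vee W_0}\,\frac{dw}w .
\]
Then $2\le W_0<W_1$. If $r=4$, then $D\le1+\log(W_1/W_0)$, and if $r>4$, then $D\le CW_1^{r/4-1}$. In both cases $D^2\le CL_r$. Define a measure on $[1,W_1]$ by
\[
\nu(dw)=\frac{w^{-r/4}}{2D\,(w\vee W_0)}\,\frac{dw}w,\qquad\text{so that}\qquad\int w^{r/2}d\nu=\frac12 .
\]
Let $\eta=40\delta/(W_0-1)$. For $s\in[0,1]$, let $\mu_s$ consist of $\nu$, an atom of mass $s\eta$ at $W_0$, and an atom at $1$ carrying the remaining mass. Since $\eta W_0^{r/2}\le1$, we have $\int w^{r/2}d\mu_s\le3$, and \eqref{mu} holds. The means satisfy $\bar w_s=\bar w_0+40s\delta$. We take $w_*=\bar w_0$ for all $s$, so that the function $H_\rho$ does not depend on $s$.

By Lemma \ref{reduce}, $\E_1H-\E_0H\ge\delta$. The map $s\mapsto\E_sH$ is a polynomial with derivative $n\eta\{h(W_0)-h(1)\}$, where $h$ is computed under $\mu_s$. We can therefore fix $s$ such that
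\[
\frac{h(W_0)-h(1)}{W_0-1}\ge\frac1{40n},\qquad\text{while}\qquad
\frac{|h(W_1)-h(1)|}{W_1-1}\le\frac{400\delta}{W_1-1}=\frac1{80n}.
\]
Let $k$ vanish outside $[1,W_1]$, and on this interval put
\[
k(w)=\min\Big\{\frac{w-1}{W_0-1},1\Big\}-\frac{w-1}{W_1-1}.
\]
Then $\int k'h'\ge1/(80n)$, $0\le k(w)\le w/(w\vee W_0)$ and $|k'(w)|\le2/(w\vee W_0)$. Lemma \ref{rigid} with $\epsilon=C_2\delta^2$ gives
\begin{equation}\label{key}
\frac cn\le\int_1^{W_1}\frac{A(w)+C_2\delta^2}{w\vee W_0}\,\frac{dw}w
\le2D\int A(w)w^{r/4}\nu(dw)+C_2\delta^2\,\frac{1+\log W_0}{W_0}.
\end{equation}
By \eqref{regime}, $n\delta^2\le Cn^{1/r}$ and $W_0\ge cn^{(r-1)/\{r(r-2)\}}$. The latter exponent exceeds $1/r$, so the last term in \eqref{key} is $o(1/n)$. Since $\nu\le\mu_s$, the Cauchy--Schwarz inequality bounds the other term by $D\{2V(C_2\delta^2)/n\}^{1/2}$. With Lemma \ref{reduce}, we conclude that
\begin{equation}\label{Rlow}
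R+\delta^2p^{-2}\ge c/(nL_r).
\end{equation}
Proposition \ref{bench} gives $\delta^2p^{-2}\le1/(np)\le C\cR(\hS)$. This proves the first assertion.

If $r=4$, then $\delta^2p^{-2}$ is negligible in \eqref{Rlow}, so $R\ge c/(nL_4)$. By Lemma \ref{pert}, $\|\hG'\ba\|\le C\delta$ on $\cE$. Hence $\E(\|\hG'\ba\|^2\mathbf 1_{\cE})\le x^2+C\delta^2\,\Pb(\|\hG'\ba\|\ge x)$ for every $x>0$. Taking $x^2$ to be a small multiple of $1/(nL_4)$ proves \eqref{prob}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{shape}]
Let $W_1=1+64000\,C_0n\delta$, so that $\log W_1\asymp\log n$. Let $\mu_0$ be the measure $w^{-3}dw/(2\log W_1)$ on $[1,W_1]$, with the remaining mass added uniformly on $[1,2]$. Let $\mu_s$ be its image under multiplication by $u_s=1+40s\delta/(\kappa\bar w_0)$, for $s\in[0,1]$. These laws satisfy \eqref{mu} and share the same law of $\zeta$, hence the same $\kappa$. Take $w_*=\kappa\bar w_0$, so that $\kappa\bar w_s-w_*=40s\delta$.

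Again $\E_1H-\E_0H\ge\delta$, and now
\[
\frac d{ds}\E_sH=\frac{40\,n\delta}{\kappa\bar w_s}\int wh'(w)\,\mu_s(dw).
\]
Fix $s$ with $\bar w_s^{-1}\int wh'\,d\mu_s\ge1/(40C_0n)$. On $[u_s,u_sW_1]$ put
\[
k(w)=\frac1{\bar w_s}\int_{u_s}^wx\,\mu_s(dx)-\frac{w-u_s}{u_s(W_1-1)},
\]
and let $k=0$ elsewhere. Since $|h|\le200\delta$, we have $\int k'h'\ge1/(80C_0n)$.

On this interval the density of $\mu_s$ lies between $cw^{-3}/\log n$ and $Cw^{-3}$. Thus $|k|\le1$ and $|k'(w)|\le C/w$. Lemma \ref{rigid} with $\epsilon=0$ and the Cauchy--Schwarz inequality give
\[
\frac cn\le\int_{u_s}^{u_sW_1}\frac{A(w)}{w^2}\,dw\le C\log n\,\{V(0)/n\}^{1/2}.
\]
By Lemma \ref{reduce}, $R+\delta^4\ge c/(n\log^2n)$. Finally, $\delta^4\le Cn^{-3/2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{reduce}]
For $j\ne k\le p_1$ let $e_{jk}=\hat\sigma_{jk}/(b_jb_k)-w_*$. Since $\sigma_{jk}=\bar wb_jb_k$, on $\cE$ we have
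\[
|e_{jk}-(\kappa\bar w-w_*)|\le\delta/(b_jb_k)\le144\,\delta .
\]
In particular $\clip(e_{jk})=e_{jk}$ on $\cE$. Taking all $b_j=1/4$ and averaging over pairs gives $|\E H-(\kappa\bar w-w_*)|\le16\delta+240\delta p^{-2}\le17\delta$.

Now fix distinct $\beta,\gamma\in\mathcal B$ and $\alpha\in\{1/3,2/3\}$. Draw $b_1,\dots,b_{p_1}$ independently, equal to $\beta$ with probability $\alpha$ and to $\gamma$ otherwise. Put $\iota_j=1/\alpha$ in the first case and $\iota_j=-1/(1-\alpha)$ in the second. The statistic
\[
U=\frac1{p_1(p_1-1)}\sum_{j\ne k\le p_1}\iota_jb_k^2\,\clip(e_{jk})
\]
has conditional mean
\begin{equation}\label{EU}
\E(U\mid F)=\alpha\beta^2\{\psi(\beta,\beta)-\psi(\gamma,\beta)\}+(1-\alpha)\gamma^2\{\psi(\beta,\gamma)-\psi(\gamma,\gamma)\}.
\end{equation}
Given $F$, the pairs $(b_j,\bY_j)$ are independent. Because $\hS$ is pairwise, changing one of them changes $U$ by at most $C\delta/p_1$. Note that $p_1\delta^2\ge\log p/(2m)$. Let $\hat\alpha$ be the fraction of loadings equal to $\beta$. By the bounded differences inequality, with probability at least $1-p^{-2}$,
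\begin{equation}\label{good}
|U-\E(U\mid F)|\le C\delta^2,\qquad|\hat\alpha-\alpha|\le C\delta .
\end{equation}

When the second inequality holds, define $\tilde a_j=1/(\hat\alpha\beta)$ if $b_j=\beta$ and $\tilde a_j=-1/\{(1-\hat\alpha)\gamma\}$ if $b_j=\gamma$. Extend $\tilde\ba$ and $\bb=(b_j)_{j\le p_1}$ by zeros to $\mathbb R^p$. Both have norm of order $\sqrt p$. The vector $\ba=\tilde\ba/\|\tilde\ba\|$ is neutral and depends only on the loadings. For the remaining values of $\hat\alpha$, choose any neutral $\ba$ depending only on the loadings.

Suppose that $\cE$ and \eqref{good} hold. Then $\tilde a_jb_j=\iota_j+O(\delta)$ and $e_{jk}=O(\delta)$, so
\[
\frac{\tilde\ba'\hS\bb}{p_1(p_1-1)}=\frac{\tilde\ba'(\hS-w_*\bb\bb')\bb}{p_1(p_1-1)}=U+O(\delta^2+1/p).
\]
The term $1/p$ comes from the diagonal and is at most $\delta^2$. Lemma \ref{pert} now gives
\[
|\E(U\mid F)|\le C\delta^2+C\|\hG'\ba\|\mathbf 1_{\cE}.
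\]
The exceptional event has probability at most $2p^{-2}$, and $|U|\le C\delta$ always. By conditioning on the loadings we also have $\E(\|\hG'\ba\|^2\mathbf 1_{\cE})\le R$. Therefore
\begin{equation}\label{EU2}
\E\big(|\E(U\mid F)|-C\delta^2\big)_+^2\le C(R+\delta^2p^{-2}).
\end{equation}

Using both values of $\alpha$, we can solve \eqref{EU} for the two expressions in braces. By the symmetry of $\psi$, their sum is $\psi(\beta,\beta)-\psi(\gamma,\gamma)$. Consequently
\[
\Phi_t=\Big\{\psi\Big(\frac t4,\frac1{4t}\Big)-\psi\Big(\frac t4,\frac t4\Big)\Big\}+\Big\{\psi\Big(\frac t4,\frac t4\Big)-\psi\Big(\frac14,\frac14\Big)\Big\}
\]
is a linear combination, with numerical coefficients, of four functions of $F$ of the form \eqref{EU}. The law of $F$ is the same in all four designs, so \eqref{EU2} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{rigid}]
Let $\bZ$ be bivariate normal with unit variances and correlation $\rho$. Whenever $\beta\gamma=\rho$, the $n$ rows of $(\bY,\tilde\bY)$ are independent copies of $\sqrt{w_1}\,\bZ$. For $\bx\in\mathbb R^2$, let $\varphi_i(\bx)$ be the mean of $H$ when row $i$ is replaced by $\bx$. Put
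\[
\varphi=\frac1n\sum_i\varphi_i,\qquad G(\bx,w)=\E\varphi(\bx+\sqrt w\,\bZ),\qquad c_{jl}(w)=\partial_1^j\partial_2^lG(\mathbf 0,w).
\]
The function $\varphi$ is bounded and symmetric in its two coordinates. It does not depend on how $\rho$ is factored as $\beta\gamma$. Hence $G$ is smooth for $w>0$, $c_{jl}=c_{lj}$ and $h=c_{00}$.

The heat equation $2\partial_wG=(\partial_1^2+2\rho\,\partial_1\partial_2+\partial_2^2)G$ gives
\[
h'=c_{20}+\rho c_{11},\qquad c_{11}'=c_{31}+\rho c_{22},\qquad2c_{20}'=c_{40}+2\rho c_{31}+c_{22}.
\]
We eliminate $c_{22}$ by setting $J=c_{11}-2\rho c_{20}$. Then
\[
h'=\rho J+(1+2\rho^2)c_{20},\qquad J'=(1-2\rho^2)c_{31}-\rho c_{40}.
\]
An integration by parts yields
\begin{equation}\label{parts}
\Big|\int k'h'\Big|\le C\int\big\{|k'|\,|c_{20}|+|k|\,(|c_{31}|+|c_{40}|)\big\}.
\end{equation}

These three coefficients can be recovered from $\Phi_2$ and $\Phi_3$. Shifting $g_i$ by $x$ shifts row $i$ by $x\sqrt{w_i}\,(\beta,\gamma)$. Thus, for $\beta\gamma=\rho$,
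\[
\frac1n\sum_i\E\{\psi(\beta,\gamma)e^{xg_i-x^2/2}\mid w_i=w\}=G\big(x\sqrt w\,(\beta,\gamma),w\big).
\]
For a bounded function $\Phi$ of $F$, write $M_l\Phi(w)=n^{-1}\sum_i\E\{\Phi\He_l(g_i)\mid w_i=w\}$. Differentiating at $x=0$ gives
\[
M_l\psi(\beta,\gamma)(w)=w^{l/2}(\beta\partial_1+\gamma\partial_2)^lG(\mathbf 0,w).
\]
The terms with $c_{11}$ and $c_{22}$ depend only on $\beta\gamma$, so they cancel in $\Phi_t$. With $q_t=t^2+t^{-2}$, we obtain
\[
M_2\Phi_t=\rho w(q_t-2)c_{20},\qquad M_4\Phi_t=\rho^2w^2(q_t-2)\{(q_t+2)c_{40}+4c_{31}\}.
\]
Since $2<q_2<q_3$, it follows that
\begin{equation}\label{coef}
w|c_{20}|+w^2|c_{31}|+w^2|c_{40}|\le C\sum_{t=2,3}\ \sum_{l=2,4}|M_l\Phi_t| .
\end{equation}

Let $\Psi_t=\sgn(\Phi_t)(|\Phi_t|-\epsilon)_+$. Then $|M_l\Phi_t|\le|M_l\Psi_t|+C\epsilon$. For fixed $l\ge1$, the spaces $\{f(w_i)\He_l(g_i):f\in L^2(\mu)\}$, $i=1,\dots,n$, are mutually orthogonal. The inequalities of Jensen and Bessel therefore give
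\[
\int(M_l\Psi_t)^2d\mu\le\frac1n\sum_i\E\big[\E\{\Psi_t\He_l(g_i)\mid w_i\}^2\big]\le\frac{l!}n\,\E\Psi_t^2 .
\]
Take $A$ to be a small numerical multiple of $\sum_{t,l}|M_l\Psi_t|$, and combine \eqref{parts} with \eqref{coef}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{port}]
Since $\bSigma\ba=\bSigma_u\ba$, the Woodbury identity gives
\[
\hat\ba-\ba=-\bSigma_u^{-1}\hG\bx,\qquad\bx=(\bLambda^{-1}+\hG'\bSigma_u^{-1}\hG)^{-1}\hG'\ba .
\]
Here $\|\bx\|\asymp\|\hG'\ba\|$, so $\mathcal L\le Cp\|\hG'\ba\|^2$, and the first claim follows from Proposition \ref{bench}. For a pilot, Lemma \ref{pert} shows that on $\cE$
\[
\|\bP\bSigma_u^{-1}\hG\bx\|\ge\|\hG'\bSigma_u^{-1}\hG\bx\|-C\delta\|\bx\|\ge c\|\bx\|.
\]
Hence $\mathcal L\ge cp\|\hG'\ba\|^2\mathbf 1_{\cE}$. The second claim follows from $R\ge c/(nL_4)$.
\end{proof}

\section{Proofs in Section 3}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
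The estimator is pairwise by construction. If $C_1\ge2$, then $|\hat\sigma^*_{jk}-\hat\sigma^R_{jk}|\le\delta/2$. Thus \eqref{subg} and a union bound give \eqref{pilot} for large $C_1$.

We shall find a random scalar $\lambda\in[0,1]$ such that
\begin{equation}\label{decomp}
\hS^*=(1-\lambda)\bSigma+\lambda\bS+\boldsymbol\Delta,\qquad\max_{j,k}\E\Delta_{jk}^2\le C\Big(\frac1{np}+\frac1{nL_r}\Big).
\end{equation}
This suffices. Indeed, outside an event of probability $p^{-2}$, Lemma \ref{pert} gives
\[
\|\hG'\ba\|\le Cp^{-1}\big(\|\bSigma\ba\|+\|\bS\ba\|+\|\boldsymbol\Delta\|_F\big),
\]
and the risk bound follows from \eqref{Sa}. Fix $j,k$, and write $X=\sqrt n(s_{jk}-\sigma_{jk})$ and $X_R=\sqrt n(\hat\sigma^R_{jk}-\sigma_{jk})$.

\emph{The case $r>4$.} Take $\lambda=1$ and $x_0=\sqrt n\,\delta/4$. Then
\[
n\Delta_{jk}^2=(X-X_R)^2\mathbf 1\{|X-X_R|>2x_0\}\le4X^2\mathbf 1\{|X|>x_0\}+4X_R^2\mathbf 1\{|X_R|>x_0\}.
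\]
The variable $X$ is a normalized sum of independent centered variables with bounded moments of order $r/2>2$. For such sums the Fuk--Nagaev inequality \citep{Nag} states that
\[
\Pb(|X|>x)\le Cn^{1-r/4}x^{-r/2}+2e^{-cx^2},\qquad x>0,
\]
with constants depending only on $r$ and the moment bound. Integrating this and \eqref{subg}, we find
\[
n\E\Delta_{jk}^2\le C(nx_0^2)^{1-r/4}+C(1+x_0^2)e^{-cx_0^2}.
\]
Since $x_0^2=C_1^2\log p/16$, this is at most $C/L_r+C/p$ for large $C_1$.

\emph{The case $r=4$.} Let $\bar\varrho=n^{-1}\sum_i\varrho_i$ and
\[
Q=1+\sqrt n\,|\bar\varrho-1|+\Big(\frac1n\sum_i\varrho_i^2\Big)^{1/2},\qquad\lambda=\omega(Q).
\]
These quantities are common to all entries, and $\E Q^2\le C$. We have
\[
X=\sqrt n(\bar\varrho-1)\sigma_{jk}+n^{-1/2}\sum_i\varrho_i(z_{ij}z_{ik}-\sigma_{jk}),
\]
so $\E(X^4\mid\varrho_1,\dots,\varrho_n)\le CQ^4$. With $x=|X-X_R|$, the definition of $\hS^*$ gives
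\[
\sqrt n\,\Delta_{jk}=(1-\lambda)X_R+(X-X_R)\{\omega(x)-\omega(Q)\}.
\]
Put $\ell=\frac12\log\log p$. Then $1-\lambda\le(\log Q)/\ell$, and
\[
x|\omega(x)-\omega(Q)|\le x|\log(x/Q)|/\ell\le(Q+x^2/Q)/\ell .
\]
Therefore
\[
n\ell^2\,\E\Delta_{jk}^2\le C\,\E\Big(X_R^2\log^2Q+Q^2+\frac{X^4+X_R^4}{Q^2}\Big)\le C .
\]
The last step uses \eqref{subg}, $Q\ge1$, the conditional moment bound for $X$, and the Cauchy--Schwarz inequality for the first term. This proves \eqref{decomp}.
\end{proof}

\section{Proofs in Section 4}

\begin{proof}[\bf Proof of Theorem \ref{kendall}]
Write $y_{ij}=b_jg_i+(1-b_j^2)^{1/2}\varepsilon_{ij}$. We have $\max_{i,j}y_{ij}^2=O_P(\log p)$ and $\log p=o(\sqrt{n/\log p})$. Hence the Huber-type estimators all equal the sample variances with probability tending to one. By the inequalities of Bernstein and Hoeffding, the sample means, the sample variances and the $\hat\tau_{jk}$ have errors $O_P(\delta)$, uniformly in the indices. Note that $\delta^2=o(n^{-1/2})$.

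Let $\bZ=(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$, and define
\[
\phi_\rho(\bx)=\frac\rho2(x_1^2+x_2^2-2)+\pi\sqrt{1-\rho^2}\,\Big\{\E\sgn(x_1-Z_1)\sgn(x_2-Z_2)-\frac2\pi\arcsin\rho\Big\}.
\]
By Taylor's formula and the Hoeffding decomposition, entry $(j,k)$ of $\hS_1$ for $j\ne k$ equals
\[
b_jb_k+\frac1n\sum_i\phi_{b_jb_k}(y_{ij},y_{ik})
\]
plus two remainders. One is uniformly $O_P(\delta^2)$, and the other has $L^2$ norm $O(1/n)$.

Let $\hat\lambda=\lambda_1(\hS_1)$. Then $\hat\lambda\,\ba'\hxi=\ba'(\hS_1-\bb\bb')\hxi$ and $\|\hS_1-\bb\bb'\|=O_P(p\delta)$. Weyl's inequality and Lemma \ref{pert} give $\hat\lambda=\|\bb\|^2\{1+O_P(\delta)\}$ and $\|\hxi-\bb/\|\bb\|\|=O_P(\delta)$. The diagonal contributes $O_P(1/p)$ to $\ba'\hxi$. Thus
\[
\sqrt n\,\ba'\hxi=n^{-1/2}\sum_iV_i+o_P(1),\qquad V_i=\|\bb\|^{-3}\sum_{j\ne k}a_jb_k\,\phi_{b_jb_k}(y_{ij},y_{ik}).
\]
The $V_i$ are independent and centered, and their coefficients are $O(p^{-2})$. Given $g_i$, terms with disjoint index pairs are independent, so $\E\{V_i-\E(V_i\mid g_i)\}^2=O(1/p)$. There are only two loadings, in equal proportions. Hence $\E(V_i\mid g_i)$ converges in $L^2$ to $f(g_i)$ for a fixed centered function $f$. The central limit theorem gives the assertion with $v_0=\E f(g_1)^2$.

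It remains to prove $f\ne0$. We compute its fourth Hermite coefficient. For a pair with loadings $\beta,\gamma$, let $\rho=\beta\gamma$ and
\[
N(t)=\E\sgn(t\beta+\sqrt2Z_1)\sgn(t\gamma+\sqrt2Z_2).
\]
The quadratic part of $\phi_\rho$ is orthogonal to $\He_4(g_1)$. Shifting $g_1$ by $t$ therefore shows that $\E\{\phi_\rho\He_4(g_1)\}=\pi\sqrt{1-\rho^2}\,N^{(4)}(0)$. Put $q=\gamma(1-\beta^2)/\sqrt{1-\rho^2}$. Then $N'(t)$ is the sum of
\[
\frac\beta{\sqrt\pi}\,e^{-t^2\beta^2/4}\erf(tq/2)=\frac{\beta q}\pi\Big\{t-\frac{3\beta^2+q^2}{12}\,t^3+O(t^5)\Big\}
\]
and the same expression with $\beta$ and $\gamma$ exchanged. It follows that $\E\{\phi_\rho\He_4(g_1)\}=-\frac\rho2\,\Xi(\beta^2,\gamma^2)$, where
\[
\Xi(x,y)=3x(1-x)+3y(1-y)+\frac{y(1-x)^3+x(1-y)^3}{1-xy}.
\]
Since $a_jb_j=\pm(3p)^{-1/2}$, the coefficient $\E\{f(g_1)\He_4(g_1)\}$ is a nonzero multiple of
\begin{align*}
&\tfrac12\big\{\Xi(\tfrac12,\tfrac12)-\Xi(\tfrac14,\tfrac12)\big\}+\tfrac14\big\{\Xi(\tfrac12,\tfrac14)-\Xi(\tfrac14,\tfrac14)\big\}\\
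&\qquad=\tfrac12\big(\tfrac53-\tfrac{89}{56}\big)+\tfrac14\big(\tfrac{89}{56}-\tfrac{27}{20}\big)>0 .
\end{align*}
Hence $v_0>0$.
\end{proof}

\section{A technical lemma}

Let $\hS$ be symmetric, with leading eigenvectors $\hG$ and leading eigenvalues $\hat{\bLambda}$. If $\lambda_m(\hS)>0$, the identity $\hG'\hS\ba=\hat{\bLambda}\hG'\ba$ gives
\begin{equation}\label{basic}
\|\hG'\ba\|\le\|\hS\ba\|/\lambda_m(\hS).
\end{equation}

\begin{lem}\label{pert}
Under Assumption \ref{ass} and \eqref{regime}, suppose $\|\hS-\kappa\bSigma\|_{\max}\le\delta$ for some $\kappa\in[C_0^{-1},C_0]$. Then $cp\le\lambda_m(\hS)\le\lambda_1(\hS)\le Cp$ and $\|\hG\hG'-\bP\|\le C\delta$. For every neutral $\ba$ and every unit vector $\bv$ in the column space of $\bB$,
\[
\|\hG'\ba\|\le C\delta,\qquad|\bv'\hS\ba|\le Cp\,\big(\|\hG'\ba\|+\delta^2\big).
\]
\end{lem}

\begin{proof}
Let $\bN=\hS-\kappa\bB\bB'$ and $\hat\bP=\hG\hG'$. Then $\|\bN\|\le p\delta+C_0^2\le2p\delta$. Weyl's inequality gives the eigenvalue bounds. It also shows that the other $p-m$ eigenvalues of $\hS$ have modulus at most $\|\bN\|$. Hence $\kappa\|(\bI-\hat\bP)\bB\bB'\|\le2\|\bN\|$, and so $\|(\bI-\hat\bP)\bP\|\le C\delta$. For projections of equal rank this norm equals $\|\hat\bP-\bP\|$. In particular $\|\hG'\ba\|=\|(\hat\bP-\bP)\ba\|\le C\delta$. Finally, $\hS\ba=\bN\ba$ implies
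\[
\bv'\hS\ba=\bv'\hG\hat{\bLambda}\hG'\ba+\bv'(\bI-\hat\bP)\bN\ba .
\]
The two terms are bounded by $Cp\|\hG'\ba\|$ and $Cp\delta^2$, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{AR}
Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} \textbf{5}, 111--150.

\bibitem[Avella-Medina et al.(2018)]{ABFL}
Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} \textbf{105}, 271--284.

\bibitem[Bloemendal et al.(2016)]{BKYY}
Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} \textbf{164}, 459--552.

\bibitem[Devroye et al.(2016)]{DLLO}
Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} \textbf{44}, 2695--2725.

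\bibitem[Fan, Liao and Mincheva(2013)]{FLM}
Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. Ser. B} \textbf{75}, 603--680.

\bibitem[Fan, Liu and Wang(2015)]{FLW}
Fan, J., Liu, H. and Wang, W. (2015). Large covariance estimation through elliptical factor models. arXiv:1507.08377.

\bibitem[Fan, Wang and Zhong(2018)]{FWZ18}
Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{J. Mach. Learn. Res.} \textbf{18}. arXiv:1603.03516.

\bibitem[Fan, Wang and Zhong(2019)]{FWZ19}
Fan, J., Wang, W. and Zhong, Y. (2019). Robust covariance estimation for approximate factor models. \emph{J. Econometrics} \textbf{208}, 5--22. arXiv:1602.00719.

\bibitem[Han and Liu(2018)]{HL}
Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. \emph{J. Amer. Statist. Assoc.} \textbf{113}, 252--268. arXiv:1310.3561.

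\bibitem[Ke et al.(2019)]{Ke}
Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} \textbf{34}, 454--471.

\bibitem[Koltchinskii et al.(2020)]{KLN}
Koltchinskii, V., L\"offler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} \textbf{48}, 464--490.

\bibitem[Maronna and Zamar(2002)]{MZ}
Maronna, R. A. and Zamar, R. H. (2002). Robust estimates of location and dispersion for high-dimensional datasets. \emph{Technometrics} \textbf{44}, 307--317.

\bibitem[Nagaev(1979)]{Nag}
Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} \textbf{7}, 745--789.

\end{thebibliography}

\end{document}
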